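# Multifractal Loss Fluctuations in Networks of Queues with Shared Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data lost by a large homogeneous network of finite buffers in the diffusion limit, when the external traffic offered to any two buffers has correlation $\rho\in(0,1)$. However small $\rho$ is, the loss per buffer converges to a singular, multifractal measure on the time axis. For stationary critical buffers without routing or feedback, we prove that its short-time moments of every order $q>0$ scale with a strictly concave exponent $\zeta(q)$. In the same regime its correlations decay with the exponent $2\arcsin\rho/(\pi+2\arcsin\rho)$, in place of the single-buffer value $1/2$. We express through $\zeta$ the dimension of the measure, its optimal Hölder exponent and the increasing branch of its Hausdorff spectrum. These three are unchanged by a drift, and by mean-field routing and loss feedback with gains of modulus below one.

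## I. Introduction

Large systems are often simpler than their parts, because the fluctuations of many components cancel. Communication networks are designed around this principle. Yet measured traffic is irregular over many time scales [1], and on short scales it appears to be multifractal [2]. One would like to know how much irregularity a network can produce by itself from an input that has no memory.

For one buffer this was answered by Lerner, Yurkevich, Stepanenko and Constantinou [3], [4]. They considered a finite buffer at the critical point, where the arrival and service rates are equal. On times $t$ shorter than the filling time, the $k$th moment of the loss scales as $t^{(k+1)/2}$, and loss correlations decay as the inverse square root of the lag. They end [3] by observing that a theory for a network must take account of the correlations between buffers. Indeed, for independent buffers the law of large numbers makes the loss per buffer deterministic, and the whole effect disappears.

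In this paper we show that any positive correlation changes that conclusion. We take $N$ identical buffers with Brownian inputs of pairwise correlation $\rho\in(0,1)$ and let $N\to\infty$. The loss per buffer converges to a random measure $\mu$ with the following properties.

- For stationary critical buffers without routing or feedback, short-time loss correlations decay with an explicit exponent $\eta(\rho)<1/2$ (Theorem 1).
- In the same setting, $\mathbb E\,\mu[0,t]^q=t^{\zeta(q)+o(1)}$ as $t\to0$ for every real $q>0$. The function $\zeta$ is continuously differentiable and strictly concave, and it equals $q-\rho q(q-1)/\pi+O(\rho^2)$ for small $\rho$ (Theorem 2).
- The measure lives on a set of times of dimension $\zeta'(1)\in[1-\rho/2,\,1-\rho/\pi]$. Bursts occur with a continuum of local exponents, and the increasing branch of their Hausdorff spectrum is the Legendre transform of $\zeta-1$. This remains true with a drift, and with mean-field routing and feedback with gains of modulus below one (Theorem 3).

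A heuristic explains why there is no threshold in $\rho$. The response of a critical buffer to a change of load decays as $t^{-1/2}$, and the square of this kernel has a logarithmically divergent integral. A common white noise therefore acts with equal strength on every octave of time. The proofs do not use this picture. They compare the loss with a conditional persistence probability, and they control its moments by a dimension-free inequality for Gaussian measures of convex cones (Lemma 3).

Strong fluctuations of network losses were previously traced to a scale-free distribution of loads [5], whereas our network is homogeneous. Mean-field limits of Brownian motions coupled through their boundary terms were studied in [6], on a half-line and without common noise. The closest rigorous results concern hitting times. Krylov [7] and Benjamini and Shamov [8] proved that the time at which a Brownian motion hits a frozen Brownian path has a singular law. Mallein and Miłoś [9] proved that the almost sure persistence exponent above such a path exists and exceeds $1/2$. Integer moments of the persistence probability are classical cone and pursuit problems [10], [11]. What is new here, to our knowledge, is the control of all positive real moments, the resulting dimension and spectrum, and their stability under feedback. The use of fractional moments of a conditional probability to obtain a spectrum follows Lawler's work on intersection exponents [12]. Our lower bound on dimensions adapts the perfect-point method of [13].

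## II. The Discrete Model

Take $N$ buffers of capacity $L$. In time slot $n$ a common load $p_n\in[0,1]$ is drawn, the $p_n$ being independent and identically distributed with mean $1/2$. Given the loads, the variables $\xi_{i,n}$ are independent, and they equal $1$ with probability $p_n$ and $-1$ otherwise. The queue lengths obey

$$\ell_{i,n+1}=\min\{\max\{\ell_{i,n}+\xi_{i,n},0\},L\}.\tag{1}$$

A packet is dropped when $\ell_{i,n}=L$ and $\xi_{i,n}=1$. Let $\mathcal L_i(n)$ count the packets dropped by buffer $i$ in the first $n$ slots.

Observed alone, each buffer is exactly the critical model of [3], [4]. The sharing of traffic is measured by

$$\rho=\mathbb E\,\xi_{i,n}\xi_{j,n}=4\operatorname{Var}p_n,\qquad i\ne j.\tag{2}$$

We assume throughout that $0<\rho<1$. No other feature of the load survives in the scaling limit.

**Proposition 1.** *Start the buffers empty and let $N,L\to\infty$ in any manner. The finite-dimensional distributions of $(NL)^{-1}\sum_i\mathcal L_i(\lfloor L^2t\rfloor)$ converge to those of the process $\mu[0,t]$ defined in Eq. (7) below, with $G=0$ and empty initial buffers.*

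*Proof.* For any fixed $m$ buffers, Donsker's theorem and the continuity of the map (3) give joint convergence of the rescaled losses to $\Lambda_1,\dots,\Lambda_m$. The average of these tends to $\mu$ as $m\to\infty$.

The process $\ell_{1,n}(\ell_{1,n}+1)-n+2(L+1)\mathcal L_1(n)$ is a martingale with increments $O(L)$. Hence $\|\mathcal L_1(n)\|_2\le C(n/L+\sqrt n)$. By exchangeability, the rescaled averages over $m$ and over $N\ge m$ buffers differ by $O(m^{-1/2})$ in $L^2$, uniformly in $N$ and $L$. ∎

From now on we work with the limit.

## III. The Continuous Model

### A. One buffer

A buffer of unit size with a continuous net input $x$ evolves by

$$\ell(t)=\ell(0)+x(t)-x(0)+I(t)-\Lambda(t)\in[0,1].\tag{3}$$

The idleness $I$ and the loss $\Lambda$ are continuous and nondecreasing, and they start from zero. They increase only when $\ell=0$ and when $\ell=1$, respectively. The solution is unique, and it is continuous in $x$ for locally uniform convergence [14].

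We identify $I$ and $\Lambda$ with measures. We write $\operatorname{osc}(x;J)=\max_Jx-\min_Jx$, and $|g|(J)$ for the total variation of $g$ on an interval $J$.

**Lemma 1.** *Fix a time $t$ and $0<r<s$, and put $R(u)=x(t)-x(t-u)$. The following hold for every initial state.*

*(a) Always $\operatorname{osc}(\ell;J)\le\operatorname{osc}(x;J)$. If $\operatorname{osc}(x;J)<1$, then $(I+\Lambda)(J)\le\operatorname{osc}(x;J)$.*

*(b) If two buffers with inputs $x,x'$ agree at the start of $J$, then $|I'-I|(J)+|\Lambda'-\Lambda|(J)\le|x'-x|(J)$.*

*(c) If $R\ge y$ on $[r,s]$ and $R(s)\ge1+y$, then $\Lambda[t-r,t]\ge y$.*

*(d) If $\operatorname{osc}(x;[t-r,t+r])\le y$ and $\operatorname{osc}(x;[t-s,t+r])<1$, then*
$$\Lambda[t-r,t+r]\le y\,\mathbf 1\{R\ge-y\text{ on }[0,s]\}.$$

*Proof.* (a) Suppose that $\ell$ descends from one level to another. There is no loss after its last visit to the higher level, so $x$ descends by at least as much. Ascents are symmetric. If $\operatorname{osc}(x;J)<1$, at most one boundary is met, and the running-maximum formula for one-sided reflection gives the second claim.

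(b) We may assume that $x'-x$ has finite variation. Then so does the continuous function $z=\ell'-\ell$. On $\{z>0\}$ we have $dI'=d\Lambda=0$, and therefore
$$|d(I'-I)|+|d(\Lambda'-\Lambda)|\le|d(x'-x)|-d|z|.$$
The same holds on $\{z<0\}$ by symmetry. On $\{z=0\}$ the measure $dz$ vanishes, while the idleness and loss terms are carried by disjoint sets. So the inequality holds there too. Now integrate over $J$.

(c) Let $t-u$ be the last visit of $\ell$ to $1$ in $[t-s,t-r]$, with $u=s$ if there is none. Then
$$\Lambda[t-r,t]=\Lambda[t-u,t]\ge\ell(t-u)-1+R(u)\ge y.$$

(d) The loss is at most $y$ by (a). If it is positive, then $\ell(t)\ge1-y$, and $\ell$ avoids $0$ on $[t-s,t+r]$. Thus $R(u)\ge\ell(t)-\ell(t-u)\ge-y$ for $u\le s$. ∎

Fix a compact time interval. Let $\mathsf n(x)$ be the least number of pieces into which it can be cut so that $x$ oscillates by less than $1$ on each. Part (a) gives, for every subinterval $J$,

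$$(I+\Lambda)(J)\le\mathsf n(x)\operatorname{osc}(x;J).\tag{4}$$

If $x$ is a Brownian motion plus a fixed continuous path, then $\mathsf n(x)$ has all moments. To see this, cut so that the fixed path oscillates by less than $1/2$ on each piece, and cut again whenever the Brownian part has moved by $1/8$. The same cuts serve for a whole compact set of fixed paths.

### B. The network

Let $W,B_1,B_2,\dots$ be independent standard Brownian motions on $\mathbb R$, and put

$$X_i=\sqrt\rho\,W+\sigma B_i,\qquad\sigma=\sqrt{1-\rho}.\tag{5}$$

Buffer $i$ has input $X_i+G_N$ for $t\ge0$, where

$$G_N(t)=at-\kappa_1\bar I_N(t)+\kappa_2\bar\Lambda_N(t)\tag{6}$$

and bars denote averages over the $N$ buffers. The initial states are i.i.d. and independent of the Brownian motions.

The constant $a\in\mathbb R$ is the mean excess load. The second term arises when a fraction $\kappa_1$ of the served traffic is routed evenly to all buffers, since an idle server sends nothing. The third term describes the resending of lost data if $\kappa_2>0$, and the backing off of sources if $\kappa_2<0$. We assume that $\kappa=\max(|\kappa_1|,|\kappa_2|)<1$.

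**Proposition 2.** *The network has a unique solution. Almost surely, $G_N\to G$ and $\bar\Lambda_N\to\mu$ locally uniformly, where*

$$G(t)=at-\kappa_1\mathbb E[I_1(t)\mid W]+\kappa_2\,\mu[0,t],\qquad\mu=\mathbb E[\Lambda_1\mid W],\tag{7}$$

*and buffer $1$ is fed by $X_1+G$. Equation (7) has a unique continuous solution. For each $T$ there is a finite random $C$ such that, for all intervals $J\subset[0,T]$,*

$$|G|(J)\le C\big(\operatorname{osc}(W;J)+|J|^{1/2}\big).\tag{8}$$

*Proof.* Consider the continuous functions of finite variation on $[0,T]$ that vanish at zero, with the variation norm. By Lemma 1(b), the right sides of (6) and of the first equation in (7) are contractions of this Banach space, with constant $\kappa$. This gives existence and uniqueness.

Compare buffer $i$ on $J$ with a buffer that starts $J$ in the same state and is fed by $X_i$ alone. Lemma 1(b) and (4) give
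$$(I_i+\Lambda_i)(J)\le\mathsf n(X_i)\operatorname{osc}(X_i;J)+|G_N|(J).$$
Consequently
$$(1-\kappa)|G_N|(J)\le|a||J|+\frac1N\sum_i\mathsf n(X_i)\operatorname{osc}(X_i;J).$$
The same bound holds for $G$, with a conditional expectation in place of the average. The Cauchy–Schwarz inequality then gives (8).

Now condition on $W$. By the last display and the strong law, the $G_N$ have bounded variation and bounded $1/3$-Hölder norm. Let $\mathcal K\subset C[0,T]$ be a Hölder ball of integer radius, which is compact. The maps sending $g\in\mathcal K$ to the pair $(I_i,\Lambda_i)$ for the input $X_i+g$ are i.i.d. integrable elements of the separable Banach space $C(\mathcal K;C[0,T]^2)$. Their averages therefore converge uniformly on $\mathcal K$. Every limit point of $G_N$ thus solves (7), and both limits follow. ∎

By the *stationary critical network* we mean the case $a=\kappa_1=\kappa_2=0$, started at time $-\infty$. It is well defined because solutions of (3) from different states merge once the input has risen by $1$. Again we put $\mu=\mathbb E[\Lambda_1\mid W]$. With $R_i(u)=X_i(0)-X_i(-u)$ and $0<y<1$, we have the pathwise form of Siegmund's duality [15]:

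$$\ell_i(0)\ge1-y\iff y+R_i\text{ reaches }1\text{ before it becomes negative}.\tag{9}$$

Indeed, suppose that it reaches $1$ first, at lag $s$. Let $-u$ be the last visit of $\ell_i$ to $1$ in $[-s,0]$, with $u=s$ if there is none. Then $\ell_i(0)\ge\ell_i(-u)+R_i(u)\ge1-y$. In the opposite case, the last visit to $0$ gives $\ell_i(0)<1-y$ in the same way. In particular, $\ell_i(0)$ is uniform on $[0,1]$.

## IV. Statistics of Losses

### A. Variance and temporal correlations

Put $\beta=\arccos(-\rho)$ and

$$\eta=\eta(\rho)=1-\frac{\pi}{2\beta}=\frac{2\arcsin\rho}{\pi+2\arcsin\rho}\in\Big(0,\frac12\Big).\tag{10}$$

**Theorem 1.** *In the stationary critical network there is $c_\rho\in(0,\infty)$ such that, as $t\to0$,*

$$\operatorname{Var}\bar\Lambda_N[0,t]\sim\frac{2}{3N}\sqrt{\frac2\pi}\;t^{3/2}+\Big(1-\frac1N\Big)c_\rho\,t^{2-\eta}.\tag{11}$$

*This holds uniformly in $1\le N\le\infty$, where $\bar\Lambda_\infty=\mu$. For each integer $k\ge1$, the correlation coefficient of $\mu[0,t]$ and $\mu[kt,(k+1)t]$ tends, as $t\to0$, to*

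$$\tfrac12\big[(k+1)^{2-\eta}-2k^{2-\eta}+(k-1)^{2-\eta}\big].\tag{12}$$

*For large $k$ this is asymptotic to $(1-\eta/2)(1-\eta)k^{-\eta}$.*

*Proof.* Let $Y_i=1-\ell_i(0)$ and $M_i=\max_{[0,t]}X_i$. The pairs $(Y_1,Y_2)$ and $(M_1,M_2)$ are independent. Unless $\operatorname{osc}(X_i;[0,t])\ge1$, we have $\Lambda_i[0,t]=(M_i-Y_i)^+$. By (4), the exceptional event changes the first two moments by $O(e^{-c/t})$. Up to such errors,
$$\mathbb E\Lambda_1[0,t]=\frac t2,\qquad\mathbb E\Lambda_1[0,t]^2=\frac{\mathbb EM_1^3}3=\frac23\sqrt{\frac2\pi}\,t^{3/2},$$
and

$$\mathbb E\Lambda_1[0,t]\Lambda_2[0,t]=\int_{[0,\infty)^2}H(y)\,\mathbb P(M_1>y_1,M_2>y_2)\,dy,\tag{13}$$

where $H(y)=\mathbb P(Y_1\le y_1,Y_2\le y_2)$.

By (9) and the strong Markov property, $H$ is harmonic in $(0,1)^2$ for the process $(R_1,R_2)$. It is positive there, and $H\le\min(y_1,y_2)$. A linear change of variables makes $(R_1,R_2)$ a standard planar Brownian motion and turns the quadrant into the wedge $0<\arg z<\beta$. The map $z\mapsto z^{\pi/\beta}$ and Schwarz reflection give
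$$H=c\operatorname{Im}z^{\pi/\beta}+O(|z|^{2\pi/\beta})$$
near the apex, with $c>0$ because $H$ is positive. In particular $H(y)\le C|y|^{\pi/\beta}$ everywhere.

Rescale $y$ by $\sqrt t$ in (13). Dominated convergence shows that the integral is asymptotic to $c_\rho t^{1+\pi/(2\beta)}=c_\rho t^{2-\eta}$. Exchangeability now gives (11). For $N=\infty$ we use that $\Lambda_1$ and $\Lambda_2$ are independent given $W$. Finally, by stationarity the covariance of two windows is half the second difference of the variance, which gives (12). ∎

The second term in (11) dominates once $N\gg t^{\eta-1/2}$. Beyond this size, adding buffers no longer reduces the fluctuations.

### B. Moments of all orders

Put $\theta=\rho/(1-\rho)$ and, for $Q\ge2$, $K_Q=(1+\rho)(1+Q\theta)e^{2Q\theta}$.

**Theorem 2.** *There is a continuously differentiable, strictly concave function $\zeta$ on $[0,\infty)$, with $\zeta(0)=0$, $\zeta(1)=1$ and $\zeta(2)=2-\eta$, such that in the stationary critical network*

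$$\mathbb E\,\mu[0,t]^q=t^{\zeta(q)+o(1)}\qquad(t\to0)\tag{14}$$

*for every $q>0$. For each $Q\ge2$, the derivative $\zeta'$ is Lipschitz on $[0,Q]$, and almost everywhere on this interval*

$$\eta/K_Q\le-\zeta''\le K_Q\,\eta.\tag{15}$$

*As $\rho\to0$, uniformly for bounded $q$,*

$$\zeta(q)=q-\frac\rho\pi\,q(q-1)+O(\rho^2).\tag{16}$$

*For every $\rho\in(0,1)$, the number $D=\zeta'(1)$ satisfies*

$$1-\rho/2\le D\le1-\rho/\pi.\tag{17}$$

We prove (14) here and the remaining claims in the next subsection. For a continuous path $w$ and $0<r<s$, define

$$S^w_t(r,s)=\mathbb P_B\big(w(t)-w(t-u)+\sigma B(u)\ge0\text{ for all }u\in[r,s]\big).\tag{18}$$

The probability is taken over a standard Brownian motion $B$ only, and it is positive. We omit the superscript when $w=\sqrt\rho\,W$, and we write $S(r)=S_0(r,1)$. By scaling, $S_t(r,s)$ has the law of $S(r/s)$.

Two standard facts will be used repeatedly. First, let $\psi$ be absolutely continuous with $\psi(0)=0$, and put $\|\psi\|^2=\int\psi'^2$. The Cameron–Martin formula and Hölder's inequality give, for any measurable set $A$ of paths and $0<\delta<1$,

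$$\mathbb P(B+\psi\in A)\le e^{\|\psi\|^2/(2\delta)}\,\mathbb P(B\in A)^{1-\delta}.\tag{19}$$

Such shifts are used for persistence problems in [17].

Second, bounded measurable functionals of a Brownian path that are nondecreasing for the pointwise order are positively correlated. This is the FKG inequality [16], [9, Fact 2.1]. Applied to $B$, it gives

$$S_t(r,s)\ge S_t(r,r')\,S_t(r',s),\qquad r<r'<s.\tag{20}$$

Both factors are nondecreasing in the path $u\mapsto W(t)-W(t-u)$. A second application therefore gives $\mathbb ES(rr')^q\ge\mathbb ES(r)^q\,\mathbb ES(r')^q$. By subadditivity, the limit

$$\gamma(q)=\lim_{r\to0}\frac{\log\mathbb ES(r)^q}{\log r}\tag{21}$$

exists for $q\ge0$, and $0\le\gamma(q)\le-\log\mathbb ES(1/e)^q$. The function $\gamma$ is concave, hence continuous on $(0,\infty)$. The essential supremum of $S(1/e)$ is $1$, so $\gamma(q)/q\to0$ as $q\to\infty$. We define
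$$\zeta(q)=q/2+\gamma(q).$$

**Lemma 2.** *Feed a buffer with $w+\sigma B$, where $w$ is a fixed continuous path, and put $\mu=\mathbb E\Lambda$. Let $0<\delta\le1/20$ and $0<r<s\le1$. Provided that the buffer is running at all the times involved,*

$$\mu[t-r,t]\ge c\,r^{1/2}S^w_t(r,s)^{1+\delta},\tag{22}$$

$$\mu[t-r,t+r]\le C\,r^{1/2-\delta}S^w_t(r^{1-2\delta},r^\delta)^{1-\delta}+\epsilon_t(r).\tag{23}$$

*Here $c=c(\rho,\delta,s)>0$ and $C=C(\rho,\delta)$. The term $\epsilon_t(r)$ is the expectation of $\Lambda[t-r,t+r]$ on the event that the input oscillates by more than $r^{1/2-\delta}$ on $[t-r,t+r]$, or by at least $1$ on $[t-r^\delta,t+r]$.*

*Proof.* Take $\psi(u)=\sqrt r\min(u/r,1)+u/s$, whose norm on $[0,s]$ is at most $1+s^{-1/2}$. If $R-\psi\ge0$ on $[r,s]$, then Lemma 1(c) gives $\Lambda[t-r,t]\ge\sqrt r$. Removing $\psi$ by (19) proves (22).

For (23), use Lemma 1(d) with $y=r^{1/2-\delta}$ and with $r^\delta$ in place of $s$. The event appearing there implies $R+\psi\ge0$ on $[y^2,r^\delta]$, where now $\psi(u)=y\min(u/y^2,1)$ has norm $1$. Apply (19) again. ∎

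We write $O(r^\infty)$ for a quantity smaller than every power of $r$. Suppose that $w$ is Hölder continuous of every order below $1/2$. Then Gaussian tails, (4) and the Cauchy–Schwarz inequality give $\epsilon_t(r)=O(r^\infty)$, locally uniformly in $t$. For $w=\sqrt\rho\,W$, the same estimates applied to $X_1$, together with Jensen's inequality, give $\mathbb E\,\epsilon_t(r)^q=O(r^\infty)$.

Apply Lemma 2 to the stationary critical network, conditionally on $W$. By stationarity,
$$c\,r^{q/2}\,\mathbb ES(r)^{q(1+\delta)}\le\mathbb E\mu[0,r]^q\le C\,r^{q(1/2-\delta)}\,\mathbb ES(r^{1-3\delta})^{q(1-\delta)}+O(r^\infty).$$
Letting $r\to0$ and then $\delta\to0$ proves (14). The moments computed in Section IV-A give $\zeta(1)=1$ and $\zeta(2)=2-\eta$.

### C. Strict concavity of the exponent

The paths that are nonnegative on $[r,1]$ form a convex cone. We show that for every convex cone the first two moments determine the curvature of the moment function, up to a factor that does not depend on the dimension.

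**Lemma 3.** *Let $A\subset\mathbb R^d$ be a closed convex cone with nonempty interior, and let $g$ be the standard Gaussian density. Put*
$$P(w)=\int_Ag(x-\sqrt\theta\,w)\,dx,\qquad F(q)=\log\int P(w)^qg(w)\,dw,$$
*and $\Omega=F(2)-2F(1)$. Then $\Omega/K_Q\le F''\le K_Q\Omega$ on $[0,Q]$ for every $Q\ge2$.*

*Proof.* We use the Brascamp–Lieb inequality [18]. It states that a probability density equal to $g$ times a log-concave function satisfies $\operatorname{Var}u\le\mathbb E|\nabla u|^2$ for smooth $u$.

Let $\varphi=-\log P$ and $v=\sqrt\theta\,w$. Let $m$ and $\Sigma$ be the mean and covariance of the density proportional to $\mathbf 1_A(x)g(x-v)$. The inequality gives $0\le\Sigma\le\mathrm{Id}$, and differentiation gives

$$\nabla\varphi=-\sqrt\theta\,(m-v),\qquad0\le\nabla^2\varphi=\theta(\mathrm{Id}-\Sigma)\le\theta\,\mathrm{Id}.\tag{24}$$

Since $A$ is a cone, $\lambda^d\int_Ag(\lambda x-v)\,dx$ does not depend on $\lambda>0$. Differentiating at $\lambda=1$ yields $d-\operatorname{tr}\Sigma=m\cdot(m-v)$. By (24), this is the identity

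$$\Delta\varphi=|\nabla\varphi|^2-\theta\,w\cdot\nabla\varphi.\tag{25}$$

Let $\langle\cdot\rangle$ denote the average for the density proportional to $e^{-\Phi}$, where $\Phi=|w|^2/2+q\varphi$. Then $\mathrm{Id}\le\nabla^2\Phi\le(1+q\theta)\mathrm{Id}$. Put $\mathcal E(q)=\langle|\nabla\varphi|^2\rangle$. As $F''(q)$ is the variance of $\varphi$ for this density, the Brascamp–Lieb inequality gives
$$F''\le\mathcal E.$$

We next prove a converse bound. The gradient of $\varphi$ grows at most linearly. Its higher derivatives are bounded, being given by cumulants of a uniformly log-concave density. This justifies the integrations by parts that follow.

We have $\langle\Delta\varphi\rangle=\langle w\cdot\nabla\varphi\rangle+q\mathcal E$. Together with (25), this gives
$$\langle\Delta\varphi\rangle=\frac{1+q\theta}{1+\theta}\,\mathcal E.$$
By (24), $\|\nabla^2\varphi\|_{HS}^2\le\theta\Delta\varphi$. Put $\mathcal A=\Delta-\nabla\Phi\cdot\nabla$. Since $\theta/(1+\theta)=\rho$, the integrated Bochner identity gives
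$$\langle(\mathcal A\varphi)^2\rangle=\langle\|\nabla^2\varphi\|_{HS}^2\rangle+\langle\nabla\varphi\cdot\nabla^2\Phi\,\nabla\varphi\rangle\le(1+\rho)(1+q\theta)\,\mathcal E.$$
Also $\mathcal E=-\langle(\varphi-\langle\varphi\rangle)\mathcal A\varphi\rangle$. The Cauchy–Schwarz inequality now yields
$$\mathcal E\le(1+\rho)(1+q\theta)F''.$$

Finally, $\mathcal E'(q)=-\operatorname{Cov}(|\nabla\varphi|^2,\varphi)$. By the Brascamp–Lieb inequality and (24), the two variances are at most $4\theta^2\mathcal E$ and $\mathcal E$. Hence $|\mathcal E'|\le2\theta\mathcal E$.

Combining these bounds gives $F''(q)\le K_QF''(q')$ for all $q,q'\in[0,Q]$. Since $F(0)=0$, the number $\Omega=\int_0^2(1-|q-1|)F''(q)\,dq$ is an average of values of $F''$. The lemma follows. ∎

*End of the proof of Theorem 2.* Impose the constraint in $S(r)$ at finitely many times only, and use normalized increments as coordinates. The resulting probability is a function $P(w)$ as in Lemma 3. Thus $F-\Omega q^2/(2K_Q)$ and $K_Q\Omega q^2/2-F$ are convex on $[0,Q]$.

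Convexity survives pointwise limits. First let the times fill a dense subset of $[r,1]$, so that $F(q)\to\log\mathbb ES(r)^q$. Then divide by $\log(1/r)$ and let $r\to0$. In this limit $F$ becomes $-\gamma$, and $\Omega$ becomes $2\gamma(1)-\gamma(2)=\eta$. The two convexity statements imply that $\gamma$ has a Lipschitz derivative on $[0,Q]$ and that (15) holds.

For fixed $Q$ we have $K_Q=1+O(\rho)$ and $\eta=2\rho/\pi+O(\rho^2)$. Integrating (15) with $\zeta(0)=0$ and $\zeta(1)=1$ gives (16).

For (17), let $T_\lambda u(W)=\mathbb E_B\,u(\lambda W+\sqrt{1-\lambda^2}B)$. Nelson's inequality [19] states that $\|T_\lambda u\|_q\le\|u\|_p$ when $1<p\le q$ and $\lambda^2\le(p-1)/(q-1)$. Displaying the dependence on $\rho$, we have $S_\rho(r)=T_{\sqrt\rho}\mathbf 1_A$, where $A$ is the persistence event. Its probability is $r^{1/2+o(1)}$. For $1<q<2$ we obtain
$$\|S_{\rho(q-1)}(r)\|_2\le\|S_\rho(r)\|_q\le\|\mathbf 1_A\|_{1+\rho(q-1)}.$$
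Passing to exponents,
$$\frac{q}{2(1+\rho(q-1))}\le\gamma(q)\le\frac q2\big[1-\eta(\rho(q-1))\big].$$
All three expressions tend to $1/2$ as $q\downarrow1$. Comparing their right derivatives there gives (17). ∎

### D. Routing and feedback

We return to the general network (7). The feedback $G$ is itself built from losses and idleness, and (8) shows only that it is no rougher than $W$. We need to know that it is strictly smoother.

**Lemma 4.** *Almost surely, $t\mapsto\mu[0,t]$ and $G$ are Hölder continuous of some order above $1/2$ on every compact interval $J\subset(0,\infty)$.*

*Proof.* We first show that almost surely, for all large $n$ and all $t\in J$,

$$\sum_{j=1}^n2^j\operatorname{osc}(W;[t-2^{-j},t])^2\le Cn.\tag{26}$$

Fix $t'$ and put $\chi_j=2^{j/2}\operatorname{osc}(W;[t'-2^{-j},t'])$ for $0\le j\le n$. For $j<n$ let $\omega_j=2^{j/2}\operatorname{osc}(W;[t'-2^{-j},t'-2^{-j-1}])$, and let $\omega_n=\chi_n$. The $\omega_j$ are independent and have uniformly Gaussian tails. Since $\chi_j\le\omega_j+2^{-1/2}\chi_{j+1}$, we have $\sum\chi_j^2\le12\sum\omega_j^2$. For large $C$, Chernoff's bound therefore gives $\mathbb P(\sum\chi_j^2>Cn)\le4^{-n}$.

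Apply the Borel–Cantelli lemma to the points $t'\in2^{-n}\mathbb Z$ within distance $1$ of $J$. For general $t$ take such a point in $[t,t+2^{-n}]$, and note that $[t-2^{-j},t]\subset[t'-2^{1-j},t']$. This proves (26).

Let $w=\sqrt\rho\,W+G$. By (8), $w$ is Hölder continuous of every order below $1/2$. By (8) and (26), there is a finite random $M$ such that, for all large $n$ and all $t\in J$, the inequality
$$|w(t)-w(t-2^{-j})|\le M2^{-j/2}$$
fails for at most $n/4$ of the indices $1\le j\le n$ with $2^{-j}\le t$. Take $r=2^{-n}$ and $\delta\le1/20$. For large $n$, the inequality then holds for at least $n/2$ indices with $2^{-j}\in[r^{1-2\delta},r^\delta]$. For each of them, the event defining $S^w_t(r^{1-2\delta},r^\delta)$ forces
$$Z_j:=2^{j/2}B(2^{-j})\in E:=[-M/\sigma,\infty).$$

The $Z_j$ form a stationary Gaussian Markov chain. Its transition operator between distinct indices is the one-dimensional operator $T_\lambda$ with some $\lambda\le2^{-1/2}$. This operator is positive semidefinite and has norm $\lambda$ on functions of mean zero. Hence
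$$\|\mathbf 1_ET_\lambda\mathbf 1_E\|_{L^2\to L^2}\le2^{-1/2}+(1-2^{-1/2})\,\mathbb P(Z_1\in E)<1.$$
Multiplying these bounds gives $S^w_t(r^{1-2\delta},r^\delta)\le Cr^\varepsilon$, where $\varepsilon>0$ depends on $M$ but not on $\delta$ or $t$.

For small enough $\delta$, (23) now gives $\mu[t-r,t+r]\le Cr^{1/2+\varepsilon/2}$ uniformly on $J$. The symmetry $\ell\mapsto1-\ell$ gives the same bound for the mean idleness. By (7), it then holds for $G$. ∎

Fix a compact interval $J\subset(0,\infty)$ and put $s_0=\min(1,\frac12\min J)$. By Lemma 4,
$$|G(t)-G(t-u)|\le\psi(u):=Cu^{1/2+\varepsilon}\qquad(t\in J,\ 0\le u\le s_0)$$
for some random $C$ and $\varepsilon>0$. The function $\psi$ has finite Cameron–Martin norm on $[0,1]$. Monotonicity and (19) therefore give
$$c\,S_t(r,s)^{1+\delta}\le S^w_t(r,s)\le C\,S_t(r,s)^{1-\delta},$$
uniformly in $t\in J$ and $r<s\le s_0$. Combining this with Lemma 2, we obtain, for all small $r$ and all $t\in J$,

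$$c\,r^{1/2}S_t(r,1)^{1+3\delta}\le\mu[t-r,t+r]\le C\,r^{1/2-\delta}S_t(r^{1-2\delta},r^\delta)^{1-2\delta}+O(r^\infty).\tag{27}$$

The drift, the routing and the feedback now enter only through the random constants. The bound also holds in the stationary critical network, where $G=0$.

### E. The spectrum of loss bursts

The local exponent of the loss at time $t$ is
$$\alpha(t)=\lim_{r\to0}\frac{\log\mu[t-r,t+r]}{\log r},$$
when the limit exists. We write $\underline\alpha(t)$ for the lower limit. A steady loss rate would give $\alpha=1$, and smaller values describe sharper bursts. Put

$$h_*=\sup_{q>0}\frac{\zeta(q)-1}q,\qquad h_0=\zeta'(0),\qquad f(h)=\inf_{q>0}\,[1+qh-\zeta(q)].\tag{28}$$

These depend on $\rho$ alone.

**Theorem 3.** *Let $0<\rho<1$. Then $\frac12<h_*<D<1<h_0$, and $f$ increases continuously from $0$ to $1$ on $[h_*,h_0]$. Let $\mu$ be the loss measure (7), with any $a\in\mathbb R$ and $|\kappa_1|,|\kappa_2|<1$, or that of the stationary critical network.*

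*(i) Almost surely, $\alpha(t)=D$ for $\mu$-almost every $t$. Thus $\mu$ has exact dimension $D$ and is singular with respect to Lebesgue measure.*

*(ii) Almost surely, on every nondegenerate compact interval in $(0,\infty)$, the function $t\mapsto\mu[0,t]$ is Hölder continuous of every order below $h_*$ and of no order above $h_*$.*

*(iii) For each $h\in(h_*,h_0)$, almost surely, every nonempty open interval $J\subset(0,\infty)$ satisfies*
$$\dim_H\{t\in J:\alpha(t)=h\}=f(h).$$

*Proof.* Strict concavity, with $\zeta(0)=0$ and $\zeta(1)=1$, gives $D<1<h_0$. The ratio $(\zeta(q)-1)/q$ is at most $D(q-1)/q$, and it tends to $1/2<D$ as $q\to\infty$. Hence $1/2\le h_*<D$.

*Step 1: upper bounds.* Fix a compact interval $J\subset(0,\infty)$. For $r=2^{-n}$, let $\mathcal U_n$ consist of the intervals $[t-r,t+r]$ with $t\in r\mathbb Z\cap J$. The sum of $S_t(r^{1-2\delta},r^\delta)^{q(1-2\delta)}$ over these $t$ has mean
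$$r^{-1+(1-3\delta)\gamma(q(1-2\delta))+o(1)}.$$
Use (27) with small $\delta$, Markov's inequality and the Borel–Cantelli lemma. For every $q,\varepsilon>0$, almost surely, for all large $n$,

$$\sum_{U\in\mathcal U_n}\mu(U)^q\le r^{\zeta(q)-1-\varepsilon}.\tag{29}$$

Keeping a single term proves Hölder continuity of every order below $h_*$.

For $t$ interior to $J$ and large $n$, some $U\in\mathcal U_n$ contains $[t-r/2,t+r/2]$ and is contained in $[t-2r,t+2r]$. If $\underline\alpha(t)\le h$, then for infinitely many $n$ this interval has mass at least $r^{h+\varepsilon}$. By (29), at most $r^{\zeta(q)-1-\varepsilon-q(h+\varepsilon)}$ intervals have that much mass. Covering by them gives

$$\dim_H\{t>0:\underline\alpha(t)\le h\}\le1+qh-\zeta(q),\tag{30}$$

and the set is empty if the right side is negative. This proves the upper bound in (iii).

*Step 2: typical losses.* Fix $\varepsilon'>0$. For $q>1$, (29) bounds the total mass of the intervals with $\mu(U)\ge r^{D-\varepsilon'}$ by
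$$r^{\zeta(q)-1-(q-1)(D-\varepsilon')-\varepsilon}.$$
For $q<1$, it bounds the total mass of those with $\mu(U)\le r^{D+\varepsilon'}$ by
$$r^{\zeta(q)-1-(q-1)(D+\varepsilon')-\varepsilon}.$$
Since $\zeta'(1)=D$, both exponents are positive for $q$ close to $1$ and small $\varepsilon$. The Borel–Cantelli lemma for $\mu$ proves (i). This step is the standard argument of [20].

*Step 3: construction of bursts.* Fix $h\in(h_*,h_0)$. Since $\zeta'$ decreases continuously from $h_0$ to $1/2$, there is $q>0$ with $\zeta'(q)=h$. Put
$$b=h-\tfrac12=\gamma'(q),\qquad\iota=\gamma(q)-qb=1-f(h).$$
Then $\iota>0$ by strict concavity, and $f(h)\ge q(h-h_*)>0$.

Weight the law of $W$ by $S(r)^q/\mathbb ES(r)^q$. Chernoff's bound and the differentiability of $\gamma$ show that, under the new law, $\log S(r)/\log r\to b$ in probability. Removing the weight gives
$$\mathbb P\big(S(r)\ge r^{b+\varepsilon}\big)\ge r^{\iota+q\varepsilon+o(1)}.$$
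Let $r_k=e^{-k^2}$ and $\lambda_k=r_{k+1}/r_k$ for $k\ge0$. We can then choose $\varepsilon_k\to0$ so that the events
$$A_k(t)=\{S_t(r_{k+1},r_k)\ge\lambda_k^{b+\varepsilon_k}\}$$
all have positive probability, and $\mathbb P(A_k(t))\ge\lambda_k^{\iota+o(1)}$.

Put $E_n(t)=\bigcap_{k<n}A_k(t)$ and $\pi_n=\mathbb P(E_n(t))$. Each $A_k(t)$ is an increasing event for the path $u\mapsto W(t)-W(t-u)$. The FKG inequality therefore gives
$$\pi_n\ge r_n^{\iota+o(1)},\qquad\mathbb P\Big(\bigcap_{m\le k<n}A_k(t)\Big)\le\frac{\pi_n}{\pi_m}\quad(m<n).$$

Suppose that $r_m\le t-t'<r_{m-1}$. The event $E_n(t')$ depends on the increments of $W$ before $t'$. The events $A_k(t)$ with $k\ge m$ depend on its increments after $t'$. Hence, for every $\varepsilon>0$,

$$\mathbb P\big(E_n(t')\cap E_n(t)\big)\le\frac{\pi_n^2}{\pi_m}\le C_\varepsilon\,\pi_n^2\,|t-t'|^{-\iota-\varepsilon}.\tag{31}$$

When $m\ge n$, the first inequality follows simply from $\pi_m\le\pi_n$. The second uses $\log r_m/\log r_{m-1}\to1$.

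Consider the measures $\nu_n(dt)=\pi_n^{-1}\mathbf 1_{E_n(t)}\,dt$ on $[0,1]$. Their masses have mean $1$ and, by (31), bounded second moments. For every $0<d<f(h)$, their energies $\iint|t-t'|^{-d}\,d\nu_n\,d\nu_n$ have bounded means. Choose $d_j\uparrow f(h)$, and positive weights so small that the weighted sum of the $d_j$-energies still has bounded mean.

Apply the Paley–Zygmund and Markov inequalities. With positive probability, infinitely many $\nu_n$ have mass at least $1/2$ and weighted energy below a fixed constant. A weak limit $\nu$ of such measures is nonzero and has finite $d$-energy for all $d<f(h)$.

By Fatou's lemma, $t\mapsto S_t(r,s)$ is upper semicontinuous. The sets $\{t:E_n(t)\text{ holds}\}$ are therefore closed, and they decrease with $n$, so $\nu$ is carried by their intersection. At each point of this intersection, (20) gives $S_t(r_n,1)\ge r_n^{b+o(1)}$. By monotonicity in $r$, the measure $\nu$ is thus carried by
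$$\Gamma=\Big\{t:\limsup_{r\to0}\frac{\log S_t(r,1)}{\log r}\le b\Big\}.$$

*Step 4: probability one.* By (20), $S_t(r,s)S_t(s,1)\le S_t(r,1)\le S_t(r,s)$ for $r<s<1$. So $\Gamma$ does not depend on the outer time scale in its definition. For a bounded open interval $J$, the set $\Gamma\cap J$ is therefore determined by the increments of $W$ in $J$.

Consider the event that $\Gamma\cap J$ carries a nonzero measure with finite $d$-energy for all $d<f(h)$. It is an analytic set, hence measurable. By scaling and Step 3, its probability is the same positive number for all $J$. These events are independent for disjoint intervals, and every $J$ contains infinitely many disjoint intervals. The probability is therefore $1$.

On $\Gamma$, the lower bound in (27) shows that the upper local exponent of $\mu$ is at most $b+1/2=h$. By (30), each set $\{\underline\alpha\le h-1/m\}$ is empty or has dimension at most $f(h)-q/m$. Such a set is null for the measure just found. Thus $\alpha=h$ almost everywhere for that measure, and the energy criterion gives the lower bound in (iii). It suffices to consider intervals with rational endpoints.

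*Step 5: the endpoint.* Apply (iii) to a sequence $h\downarrow h_*$. This shows that the loss is not Hölder continuous of any order above $h_*$ on any interval, and completes (ii). Lemma 4 then forces $h_*>1/2$. The supremum in (28) is consequently attained, so $f(h_*)=0$. Concavity gives $f(h_0)=1$. Finally, $f$ is continuous and increasing on this range, because $f'(h)=q$ when $h=\zeta'(q)$ and $q>0$. ∎

## V. Discussion and Conclusion

The two extreme cases of the model are each described by a single exponent. For $\rho=0$ the stationary loss per buffer accumulates at a constant rate, and $\zeta(q)=q$. For $\rho=1$ all buffers move together, and the moment exponents are those of [3], namely $(k+1)/2$. Every intermediate $\rho$ gives a continuum of exponents. This cannot be detected at one buffer of the stationary critical network, whose law does not depend on $\rho$. For example, at $\rho=1/2$ the short-time loss correlations of each buffer decay with the exponent $1/2$, while those of the network decay with the exponent $1/4$.

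The proof of (27), and hence of Theorem 3, uses only that $G$ is a function of $W$ and is locally Hölder continuous of some order above $1/2$. In the limit model, it therefore also covers any controller that observes the aggregate loss, with or without delay, and responds by a locally bounded change of the common input rate. Such a controller can change how much is lost, but it leaves $D$, $h_*$ and $f$ unchanged.

Several questions remain open. We have no closed form for $\zeta$ at general $q$. We have not treated local exponents above $h_0$, which would require negative moments. Our routing is also of mean-field type, and sparse networks, in which a buffer is fed mainly by a few neighbours, will need other methods.
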